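# A Cube-Root Barrier for Learning Kernels with Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines whether the generalization bounds of Cortes, Mohri and Rostamizadeh for learning kernels can be met by differentially private algorithms. For convex combinations of $p$ bounded kernels, a fixed margin and $m$ examples, their bound gives an excess hinge loss of $O(\sqrt{(\log p)/m})$. We prove that the best worst-case rate for an $\epsilon$-private algorithm that outputs the learned kernel is $\Theta(((\log p)/(\epsilon m))^{1/3})$, for large $p$, $\epsilon\le1$ and $\log p\lesssim\epsilon m\le p$. The lower bound also covers algorithms that output a kernel expansion, whatever its weights or norm. In contrast, an $\epsilon$-private algorithm that may output any function, with no limit on its running time, recovers the square-root rate up to a factor $O(\epsilon^{-1/2}+\log\log m)$. For $L_2$ combinations, with a fixed margin, a fixed $\epsilon$ and a small fixed excess loss, a private kernel requires $\Theta(p^{5/4})$ examples, while $\widetilde O(p^{1/2})$ suffice for a private hypothesis.

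## 1 Introduction

Algorithms for learning kernels receive base kernels $K_1,\dots,K_p$ and use the training sample to choose both a combination $\sum_j\mu_jK_j$ and a hypothesis based on it (Lanckriet et al., 2004). The weights $\mu$ are often reported or reused, since they indicate which sources of information matter. When the sample is sensitive, they need the same protection as the hypothesis.

Without privacy, a large $p$ has little statistical cost. For kernels bounded by one and margin $\rho$, Srebro and Ben-David (2006) bounded the estimation error by $\widetilde O(\sqrt{(p+1/\rho^2)/m})$. Cortes, Mohri and Rostamizadeh (2009) obtained $O(\sqrt{(\log p)/(\rho^2m)})$ for convex combinations and $O(p^{1/4}/(\rho\sqrt m))$ under an $L_2$ constraint; see also Kakade et al. (2012). Both dependencies on $p$ are tight (Cortes et al., 2010). We ask whether the results can be strengthened by requiring differential privacy (Dwork et al., 2006).

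Private learning with one kernel goes back to Chaudhuri et al. (2011) and Rubinstein et al. (2012). Jain and Thakurta (2014) gave dimension-independent bounds, and Bassily et al. (2022) gave margin bounds. The results closest to ours concern linear prediction over the $L_1$ ball, which is the case of rank-one base kernels. There, the rate $\widetilde O(\sqrt{(\log p)/(\epsilon m)})$ is known for smooth losses under pure privacy (Asi et al., 2021), and for convex Lipschitz losses under approximate privacy (Bassily et al., 2021). Neither result covers the hinge loss under pure privacy. In that case, sparsification or random projection followed by the exponential mechanism gives the exponent $1/3$. To our knowledge, it was not known whether this exponent can be improved.

We show that the answer depends on what is released. Let $\epsilon\le1$ and $\rho\le1/2$, and let $p$ be large. If the algorithm releases the kernel and $\rho^{-3}\log p\le\epsilon m\le p$, the optimal excess hinge loss is
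$$\Theta\Big(\frac1\rho\Big(\frac{\log p}{\epsilon m}\Big)^{1/3}\Big).$$
The same lower bound holds for releasing any kernel expansion. But a hypothesis built by repeated clipping achieves
$$O\Big(\frac1\rho\sqrt{\frac{\log p}{m}}\Big(\frac1{\sqrt\epsilon}+\log\log m\Big)\Big)$$
for arbitrary bounded kernels and any $1/\rho$-Lipschitz loss. Proper and improper private learning are known to differ in their dependence on the size of the domain (Beimel et al., 2014). Here they differ in the exponent of $m$, for a convex problem. We also show that approximate privacy removes the barrier, and that for $L_2$ combinations the cost of releasing the kernel grows as $p^{5/4}$.

Our lower bounds concern the hinge loss, which these algorithms usually minimize, and not the zero-one error. We make no claim of computational efficiency.

Section 2 gives the definitions and the known results we use. Section 3 proves the bounds for releasing the kernel and Section 4 those for releasing a hypothesis. Section 5 treats approximate privacy and Section 6 the $L_2$ case. Three lemmas are proved in the appendix.

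## 2 Preliminaries

The $p\ge2$ base kernels are public, measurable and positive semidefinite, with separable reproducing kernel Hilbert spaces $\mathbb H_j$. We assume $K_j(x,x)\le1$; for a bound $R^2$, replace $\rho$ by $\rho/R$. Throughout,
$$0<\rho\le\tfrac12,\qquad0<\epsilon\le1,\qquad m\ge16,\qquad N=\epsilon m,$$
and $c,C,p_0$ are positive absolute constants. We write $w(I)=\sum_{j\in I}w_j$.

For $\mu\ge0$, the unit ball associated with $\sum_j\mu_jK_j$ is
$$B_\mu=\Big\{\sum_jh_j:\ h_j\in\mathbb H_j,\ \sum_j\|h_j\|^2/\mu_j\le1\Big\},$$
where $h_j=0$ if $\mu_j=0$. Let $\Delta_p$ be the simplex and $\Delta'_p=\{\mu\ge0:\|\mu\|_2\le1\}$. The two hypothesis sets are
$$H_p=\bigcup_{\mu\in\Delta_p}B_\mu,\qquad H'_p=\bigcup_{\mu\in\Delta'_p}B_\mu\subseteq p^{1/4}H_p.$$
The set $\{(\mu,h):h\in B_\mu\}$ is convex, since $\|h_j\|^2/\mu_j$ is jointly convex. A function
$$h=\sum_j\lambda_jv_j,\qquad\lambda\in\Delta_p,\quad v_j\in\mathbb H_j,\quad\|v_j\|\le1,\tag{1}$$
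belongs to $B_\lambda$. Conversely, each $h\in H_p$ has this form, because $\sum_j\|h_j\|\le1$ by Cauchy–Schwarz. In particular $|h|\le1$.

All lower bounds use the *coordinate kernels* $K_j(x,x')=x_jx'_j$ on $[-1,1]^p$. For these, $B_\mu$ consists of the functions $w\cdot x$ with $\sum_jw_j^2/\mu_j\le1$, and $H_p$ is the unit $L_1$ ball. By Cauchy–Schwarz,
$$w\in B_\mu\quad\Longrightarrow\quad w(I)\le\sqrt{\mu(I)}\ \text{ for all }I\subseteq[p].\tag{2}$$
Every expansion in any linear combination of these kernels is a linear function of $x$.

Unless stated otherwise, the loss is the hinge loss $\ell(u,y)=(1-yu/\rho)_+$ with $y=\pm1$. Let $L(h)$ be the expected loss and $\widehat L(h)$ the average loss on an i.i.d. sample $S$ of size $m$. Set $L(H)=\inf_{h\in H}L(h)$ and $L(\mu)=L(B_\mu)$, and likewise for $\widehat L$. Thus a kernel is judged by the best hypothesis it offers, and that hypothesis need not be released.

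Let $\widehat{\mathfrak R}_S(H)=\frac1m\mathrm E_\sigma\sup_{h\in H}\sum_i\sigma_ih(x_i)$, with independent uniform signs $\sigma_i$. Cortes et al. (2009) proved $\widehat{\mathfrak R}_S(H_p)\le\sqrt{2e\lceil\log p\rceil/m}$ and $\widehat{\mathfrak R}_S(H'_p)\le2p^{1/4}/\sqrt m$. For any $1/\rho$-Lipschitz loss, symmetrization and contraction then give
$$\mathrm E\sup_{H_p}(L-\widehat L)\le\frac2\rho\sqrt{\frac{2e\lceil\log p\rceil}m},\qquad\mathrm E\sup_{H'_p}(L-\widehat L)\le\frac{4p^{1/4}}{\rho\sqrt m}.\tag{3}$$

An algorithm $\mathcal A$ is *$(\epsilon,\delta)$-private* if $\Pr[\mathcal A(S)\in E]\le e^\epsilon\Pr[\mathcal A(S')\in E]+\delta$ for all events $E$ and all samples differing in one example. It is *$\epsilon$-private* if $\delta=0$. The parameters of adaptively composed algorithms add up.

Suppose that changing one example changes a score $q(f)$ by at most $\Gamma$, its *sensitivity*. The exponential mechanism (McSherry and Talwar, 2007) draws $f\in F$ with density proportional to $e^{-\epsilon q(f)/(2\Gamma)}$. It is $\epsilon$-private and satisfies
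$$\mathrm E\,q(f)\le\inf_Fq+2\Gamma M/\epsilon.\tag{4}$$
Here $M=\log|F|$ if $F$ is finite. If $F$ is a convex body and $q$ is convex, one may take $M=\dim F$ (de Klerk and Laurent, 2018).

## 3 Bounds on releasing the kernel for $H_p$

Define
$$g(k)=\frac{k\log(ep/k)}N,\qquad\psi=\max_{k\in[p]}\min\{k^{-1/2},g(k)\}.$$

**Theorem 1.** *(a) Let $p\ge p_0$ and take the coordinate kernels. For every $\epsilon$-private algorithm that outputs $\mu\in\Delta_p$, there is a distribution such that*
$$\mathrm E\,L(\mu)-L(H_p)\ge c\min\{1,\psi/\rho\}.$$
*The same bound holds for $\mathrm E\,L(w)-L(H_p)$ if the algorithm instead outputs a linear hypothesis $w\in\mathbb R^p$ of any norm.*

*(b) For any base kernels, some $\epsilon$-private algorithm outputs $\mu\in\Delta_p$ such that, for every distribution,*
$$\mathrm E\,L(\mu)-L(H_p)\le\frac C\rho\Big(\psi+\sqrt{\frac{\log p}m}\Big).$$

The construction for (a) uses two kinds of points. The common points force the weights to spread over about $k$ kernels, without favoring any of them. A point of probability at most $k^{-1/2}$ decides which $k$ kernels these should be. A good output must therefore reveal about $k\log(p/k)$ bits that are held by a small part of the sample.

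**Proof.** (a) Let $A=36^2$ and $A'=e^3A^4$, as in Lemma 9. Fix an integer $1\le k\le p/A'$ and set
$$\tau=\min\{\rho,\ k^{-1/2},\ g(k)/(8A)\},\qquad\theta=\tau\sqrt k/24.$$
In all the distributions below, the label is independent of $x$ and equals $+1$ with probability $2/3$. Under $D_0$, the point is $x=\rho\mathbf 1+\theta\xi$, with $\xi$ uniform in $\{\pm1\}^p$. For $I\subseteq[p]$ of size $k$, the distribution $D_I$ draws $x$ in the same way with probability $1-\tau$, and otherwise sets $x=\rho\mathbf 1-\mathbf 1_{I^c}$. All points lie in $[-1,1]^p$, and $D_I$ is within $\tau$ of $D_0$ in total variation.

The expected loss of the prediction $\rho u$ is $\frac23(1-u)_++\frac13(1+u)_+$. It lies between $\frac23+\frac13|u-1|$ and $\frac23+\frac23|u-1|$. Put $a=\rho(w([p])-1)$ and
$$Q(w)=(1-\tau)\,\mathrm E|a+\theta\,w\cdot\xi|+\tau\,|a-w(I^c)|.$$
Then, under $D_I$,
$$\frac{Q(w)}{3\rho}\le L(w)-\frac23\le\frac{2Q(w)}{3\rho}.$$
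The vector $\mathbf 1_I/k\in H_p$ has $Q\le\theta/\sqrt k=\tau/24$. Hence $L(H_p)\le\frac23+\frac\tau{36\rho}$.

Call $w$ or $\mu$ *good* if its loss is at most $\frac23+\frac\tau{24\rho}$. A good $w$ has $Q(w)\le\tau/8$. By the symmetry of $\xi$ and Khintchine's inequality,
$$\mathrm E|a+\theta\,w\cdot\xi|\ge\max\{|a|,\ \theta\|w\|_2/\sqrt2\}.$$
Since $\tau\le\rho\le1/2$, a good $w$ therefore satisfies
$$|a|\le\frac\tau4,\qquad\|w\|_2\le\frac9{\sqrt k},\qquad|w(I^c)|\le\frac18+|a|\le\frac14.$$
The first inequality gives $w([p])\ge3/4$, and so $w(I)\ge1/2$.

We now extract from the output a set $T$ with $|T|\le Ak$.

- If the output is $\mu$, let $T=\{j:\mu_j\ge1/(16k)\}$. When $\mu$ is good, the compact set $B_\mu$ contains a good $w$, and (2) gives $w(I\setminus T)\le1/4$.
- If the output is $w$, let $T=\{j:w_j\ge1/(4k)\}$ when $\|w\|_2\le9/\sqrt k$, and $T=\emptyset$ otherwise. When $w$ is good, again $w(I\setminus T)\le1/4$.

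In both cases, a good output implies
$$\frac14\le w(I\cap T)\le9\sqrt{|I\cap T|/k},$$
that is, $|I\cap T|\ge k/A$. By Lemma 9, there is an $I$ for which the output is good with probability at most $1/4$. The loss is never below $2/3$, so the expected excess loss under $D_I$ is at least
$$\frac34\cdot\frac\tau{24\rho}-\frac\tau{36\rho}=\frac\tau{288\rho}.$$

Finally, let $k^*$ attain the maximum defining $\psi$, and take $k=\min\{k^*,\lfloor p/A'\rfloor\}$. For $p\ge A'$ we have $k\ge k^*/(2A')$. Since $g(k)/k$ is decreasing, $g(k)\ge g(k^*)/(2A')$. Thus $\tau\ge c\min\{\rho,\psi\}$.

(b) We use the exponential mechanism with the score $\widehat L(\mu)$, which is convex and has sensitivity $2/(\rho m)$. By (3), it suffices to obtain $\mathrm E\,\widehat L(\mu)\le\widehat L(H_p)+C\psi/\rho$ for each sample.

If $g(p)<p^{-1/2}$, then $\psi\ge p/N$, and (4) with $F=\Delta_p$ gives the result. Otherwise, let $k$ be the least integer with $g(k)\ge k^{-1/2}$, so that $\psi\ge k^{-1/2}$. If $k=1$, any output will do. If $k>1$, then $g(k)\le2g(k-1)\le3k^{-1/2}$. Take $F=\{\mu\in\Delta_p:k\mu\in\mathbb Z^p\}$, which has at most $(2ep/k)^k$ elements. The last term of (4) is then at most $8g(k)/\rho\le24\psi/\rho$.

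It remains to compare $F$ with $\Delta_p$, which we do by Maurey's sampling argument. Write $h\in H_p$ as in (1), draw $j_1,\dots,j_k$ independently from $\lambda$, and let $\mu\in F$ be their empirical distribution. The function $\tilde h=\frac1k\sum_iv_{j_i}$ lies in $B_\mu$, and $\mathrm E|\tilde h(x)-h(x)|\le k^{-1/2}$ for each $x$. Hence $\min_F\widehat L\le\widehat L(H_p)+\psi/\rho$. ∎

**Corollary 2.** *Let $p\ge p_0$ and $\rho^{-3}\log p\le\epsilon m\le p$. Among $\epsilon$-private algorithms that output $\mu\in\Delta_p$, the optimal expected excess hinge loss, in the worst case over base kernels and distributions, is*
$$\Theta\Big(\frac1\rho\Big(\frac{\log p}{\epsilon m}\Big)^{1/3}\Big).$$

**Proof.** For every $k$, $\min\{k^{-1/2},g(k)\}\le(g(k)/k)^{1/3}\le(\log(ep)/N)^{1/3}$. The choice $k=\lceil(N/\log p)^{2/3}\rceil$ has $\log(ep/k)\ge\frac13\log p$ and matches this up to a constant. Finally, $\sqrt{(\log p)/m}\le((\log p)/N)^{1/3}\le\rho$. ∎

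In comparison, (3) gives the exponent $1/2$ without privacy. The gap is present already at $\epsilon=1$.

## 4 Bounds on releasing a hypothesis for $H_p$

By Theorem 1, changing the regularization or allowing negative weights cannot restore the square-root rate. Leaving the span of the kernels can.

**Theorem 3.** *For any base kernels and any loss that is $1/\rho$-Lipschitz in the prediction, convex or not, some $\epsilon$-private algorithm outputs a function $\hat h$ such that, for every distribution,*
$$\mathrm E\,L(\hat h)-L(H_p)\le\frac C\rho\sqrt{\frac{\log p}m}\Big(\frac1{\sqrt\epsilon}+\log\log m\Big).$$

The algorithm confines each prediction to a shrinking interval. A narrower interval takes more bits to describe. But once the previous interval is fixed, a single example has little influence on the next choice.

Multiscale constructions have been used in online regression (Gaillard and Gerchinovitz, 2015), private query release (Błasiok et al., 2019) and private convex optimization (Feldman et al., 2020). The use of random finite families of candidates follows Beimel et al. (2013).

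**Proof.** Multiply the loss by $\rho$, so that it is 1-Lipschitz.

*Random families.* We use Krivine's identity (Krivine, 1979; see also Alon and Naor, 2006). On the unit sphere of a separable Hilbert space, there is a pair of random $\pm1$-valued functions $(s,\varphi)$ such that
$$\langle v,z\rangle=\kappa\,\mathrm E[s(v)\varphi(z)]\quad\text{for all }v,z,\qquad\kappa=\frac\pi{2\log(1+\sqrt2)}<2.$$
It extends to the unit ball by padding $v$ and $z$ in two different new coordinates.

For $i\in[k]$ and $j\in[p]$, draw an independent pair $(s_{ij},\varphi_{ij})$ for $\mathbb H_j$, and write $\varphi_{ij}(x)$ for $\varphi_{ij}(K_j(x,\cdot))$. Let
$$F(k)=\Big\{\frac\kappa k\sum_{i=1}^kb_i\varphi_{ij_i}:\ b_i=\pm1,\ j_i\in[p]\Big\}.$$
This family is the average of $k$ classes, each of at most $2p$ functions bounded by 2. Counting and Massart's lemma give
$$\log|F(k)|\le k\log2p,\qquad\widehat{\mathfrak R}_S(F(k))\le2\sqrt{\frac{2\log2p}m}.\tag{5}$$

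Fix $h$ as in (1). Draw the $j_i$ independently from $\lambda$ and set $b_i=s_{ij_i}(v_{j_i})$. This gives a random $f\in F(k)$ for which $f(x)$ is an average of $k$ independent variables in $[-2,2]$ with mean $h(x)$. If $k\beta^2\ge1$, Hoeffding's inequality gives, for every $x$,
$$\mathrm E\,(|f(x)-h(x)|-\beta)_+\le\int_\beta^\infty2e^{-ku^2/8}\,du\le8\beta e^{-k\beta^2/8}.\tag{6}$$

*The algorithm.* Let $\alpha=\sqrt{(\log p)/N}$, and let $J\ge0$ be the least integer with $\alpha\,2^{(3/2)^J}\ge1$. Then $J=O(\log\log m)$. For $0\le t\le J$, put
$$r_t=2^{(3/2)^{J-t}},\qquad\beta_t=\alpha r_t,\qquad k_t=\lceil r_t^{1/4}/\beta_t^2\rceil,\qquad\epsilon_t=2^{t-J-1}\epsilon.$$
Thus $\beta_0\ge1$ and $\beta_J=2\alpha$. For $t\ge1$ we have $\beta_t<1$, hence $k_t\le2r_t^{1/4}/\beta_t^2$, and also $\beta_{t-1}=\alpha r_t^{3/2}$.

Write $[u]_{z,\beta}$ for the point of $[z-\beta,z+\beta]$ nearest to $u$, and let $\pi_0(x,u)=[u]_{0,1}$. At stage $t=1,\dots,J$, draw a fresh copy $F_t$ of $F(k_t)$. Select $f_t\in F_t$ by the exponential mechanism with parameter $\epsilon_t$, sensitivity $4\beta_{t-1}/m$ and score
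$$q_t(f)=\inf_{h\in H_p}\frac1m\sum_{i=1}^m\ell\Big(\pi_{t-1}\big(x_i,[h(x_i)]_{f(x_i),\beta_t}\big),\,y_i\Big).$$
Then set $\pi_t(x,u)=\pi_{t-1}(x,[u]_{f_t(x),\beta_t})$. The output is $\hat h(x)=\pi_J(x,0)$.

By induction, $\pi_t(x,\cdot)$ is 1-Lipschitz and its range has diameter at most $2\beta_t$.

*Privacy.* Fix the families and $f_1,\dots,f_{t-1}$. Subtract $\ell(\pi_{t-1}(x_i,0),y_i)$ from the $i$th term of $q_t$. This shifts all scores equally, so the distribution of $f_t$ is unchanged. Each term now lies in $[-2\beta_{t-1},2\beta_{t-1}]$, for all $f$ and $h$. The shifted score thus has sensitivity $4\beta_{t-1}/m$, and stage $t$ is $\epsilon_t$-private. Since $\sum_{t=1}^J\epsilon_t\le\epsilon$, the algorithm is $\epsilon$-private.

*Empirical loss.* Let $V_t=\inf_{h\in H_p}\widehat L(\pi_t(\cdot,h(\cdot)))$. Then $V_0=\widehat L(H_p)$ and $V_t=q_t(f_t)$. Condition on the sample and the first $t-1$ stages, and choose $h$ that attains $V_{t-1}$ up to an arbitrarily small error. Clipping $h(x)$ around $f(x)$ moves it by $(|f(x)-h(x)|-\beta_t)_+$. Since $F_t$ is independent of $h$, (6) and the Lipschitz properties give
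$$\mathrm E\min_{F_t}q_t\le V_{t-1}+8\alpha r_te^{-r_t^{1/4}/8}.$$
By (4) and (5), the selection adds at most
$$\frac{8\beta_{t-1}k_t\log2p}{m\epsilon_t}\le64\,\alpha\,2^{J-t}r_t^{-1/4}.$$
Since $r_t$ is doubly exponential in $J-t$, both errors sum over $t$ to $O(\alpha)$. The range of $\pi_J(x,\cdot)$ has diameter at most $4\alpha$, so $\widehat L(\hat h)\le V_J+4\alpha$. Hence
$$\mathrm E\,\widehat L(\hat h)\le\mathrm E\,\widehat L(H_p)+C\alpha\le L(H_p)+C\alpha.$$

*Generalization.* The function $\chi(u)=2[u]_{0,\beta}-u$ is 1-Lipschitz, and
$$[u]_{z,\beta}=\tfrac12(u+z)+\tfrac12\chi(u-z).$$
By contraction, clipping the functions of a class $U$ around those of a class $F$ yields a class of Rademacher complexity at most $\widehat{\mathfrak R}_S(U)+\widehat{\mathfrak R}_S(F)$. Given the families, the class of possible outputs therefore has complexity at most $\sum_t\widehat{\mathfrak R}_S(F_t)$. The families are independent of the sample, so (5) gives
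$$\mathrm E[L(\hat h)-\widehat L(\hat h)]\le4J\sqrt{\frac{2\log2p}m}.$$
Adding the last two bounds completes the proof. ∎

Since convexity was not needed, the theorem yields a private margin bound.

**Corollary 4.** *For any base kernels, some $\epsilon$-private algorithm outputs $\hat h$ such that, for every distribution,*
$$\mathrm E\Pr[y\hat h(x)\le0]\le\inf_{h\in H_p}\Pr[yh(x)<\rho]+\frac C\rho\sqrt{\frac{\log p}m}\Big(\frac1{\sqrt\epsilon}+\log\log m\Big).$$

**Proof.** Apply Theorem 3 to the loss $\min\{1,(1-yu/\rho)_+\}$, which lies between the two indicator losses. ∎

For the hinge loss, the first term of Theorem 3 cannot be improved, even with approximate privacy.

**Theorem 5.** *Let $p\ge p_0$, $\rho^{-2}\log p\le\epsilon m\le\sqrt p$ and $0\le\delta\le1/m$, and take the coordinate kernels. For every $(\epsilon,\delta)$-private algorithm that outputs an arbitrary function $\hat h$, there is a distribution such that*
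$$\mathrm E\,L(\hat h)-L(H_p)\ge\frac c\rho\sqrt{\frac{\log p}{\epsilon m}}.$$

**Proof.** Let $b=\lfloor(\log p)/10\rfloor$, $n=\lceil2N/b\rceil$, $d=nb$ and $\gamma=1/(8\sqrt n)$. Then $2N\le d\le3N$ and $\gamma\le\rho$. Form the $d\times p$ matrix whose columns are the $p-1$ vectors of Lemma 10 and the vector $\mathbf 1$. Let $z_1,\dots,z_d$ be its rows.

Label the rows independently, with $y_i=-1$ with probability $1/4$, and take the uniform distribution on the labeled rows. By Lemma 10, some vector of $L_1$ norm at most $\rho+1/2\le1$ predicts $\rho$ on the positive rows and $\rho-\gamma$ on the negative ones. On average over the labels, $L(H_p)$ is therefore at most $\frac12-\frac\gamma{4\rho}$.

Fix $i$ and all the labels except $y_i$. Let $\phi=\frac12(1-[\hat h(z_i)/\rho]_{0,1})\in[0,1]$. The loss at $z_i$ is at least $2\phi$ if $y_i=+1$, and at least $2-2\phi$ if $y_i=-1$. Write $\mathrm E_\pm$ for expectations in these two cases. The two distributions are within $1/d$ in total variation, so Lemma 8 gives $\mathrm E_-\phi\le3(\mathrm E_+\phi+1/d)$. The average loss at $z_i$ is thus at least
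$$\frac12+\frac32\mathrm E_+\phi-\frac12\mathrm E_-\phi\ge\frac12-\frac3{2d}.$$
Some labeling therefore has expected excess loss at least $\frac1{32\rho\sqrt n}-\frac3{2nb}$. For $b\ge48$ this is at least $1/(64\rho\sqrt n)$, and $n\le60N/\log p$. ∎

In this range, Theorem 3 is optimal up to a constant when $\epsilon\le(\log\log m)^{-2}$, and up to a factor $O(\log\log m)$ otherwise.

## 5 Bound with approximate privacy for $H_p$

With $\delta>0$, the kernel can be released at the square-root rate. The algorithm extends the smoothed private Frank–Wolfe method (Talwar et al., 2015; Bassily et al., 2021) to kernels of any rank, using Gaussian process noise (Hall et al., 2013).

**Theorem 6.** *For any base kernels, any convex $1/\rho$-Lipschitz loss and $0<\delta\le1/e$, some $(\epsilon,\delta)$-private algorithm outputs $\mu\in\Delta_p$ and a function $\hat h$ such that, for every distribution,*
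$$\max\{\mathrm E\,L(\mu),\mathrm E\,L(\hat h)\}-L(H_p)\le\frac C\rho\sqrt{\frac{\log p}{\epsilon m}}\,\log^{1/4}\frac1\delta.$$

**Proof.** Rescale the loss to be 1-Lipschitz. Define $\alpha>0$ by $\alpha^2=17(\log p)\sqrt{\log(1/\delta)}/N$. We may assume $\alpha\le1$, since otherwise $\hat h=0$ and any $\mu$ suffice. The Moreau envelope $\ell_\alpha$ of the loss is convex, 1-Lipschitz, $1/\alpha$-smooth and within $\alpha/2$ of $\ell$. Let $\widehat L_\alpha$ be its sample average.

Set $n=\lceil\alpha^{-2}\rceil$, $\epsilon_0=4(\log p)/(m\alpha)$ and $h_0=0$. In round $t=1,\dots,n$, compute
$$u_j=-\frac1m\sum_i\ell'_\alpha(h_{t-1}(x_i),y_i)\,K_j(x_i,\cdot)\in\mathbb H_j.$$
Select $j_t$ by the exponential mechanism with score $-\|u_j\|$, sensitivity $2/m$ and parameter $\epsilon_0$. Let $v_t$ be the projection of $u_{j_t}/\alpha$ onto the unit ball. Add independent standard normal variables to its coefficients in a fixed orthonormal basis of $\mathbb H_{j_t}$. At each $x$, the resulting series converges almost surely to $v_t(x)+G_t(x)$, where $G_t(x)$ is conditionally centered with variance at most 1. We set the series to zero where it diverges. Update
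$$h_t=(1-\eta_t)h_{t-1}+\eta_t(v_t+G_t),\qquad\eta_t=2/(t+1).$$
Then $h_n=\sum_t\lambda_t(v_t+G_t)$ with $\lambda_t=2t/(n(n+1))$. Output $\hat h=h_n$ and $\mu_j=\sum_{t:j_t=j}\lambda_t$.

For privacy we use zero-concentrated differential privacy (zCDP; Bun and Steinke, 2016). An $\epsilon_0$-private step is $\epsilon_0^2/2$-zCDP. So is the addition of standard Gaussian noise to a sequence of Euclidean sensitivity at most $\epsilon_0$, and $v_t$ has sensitivity at most $2/(m\alpha)\le\epsilon_0$. These parameters add up to
$$\zeta=n\epsilon_0^2\le\frac{32\log^2p}{m^2\alpha^4}\le\frac{\epsilon^2}{9\log(1/\delta)}.$$
This implies $(\zeta+2\sqrt{\zeta\log(1/\delta)},\delta)$-privacy, hence $(\epsilon,\delta)$-privacy.

Now fix the sample and $h^*\in H_p$. Given the past, (4) and the definition of $v_t$ yield $\mathrm E\langle u_{j_t},v_t\rangle\ge\max_j\|u_j\|-2\alpha$. By (1), the derivative of $\widehat L_\alpha$ at $h_{t-1}$ in the direction $h^*$ is at least $-\max_j\|u_j\|$. Also, $v_t+G_t-h_{t-1}$ has second moment at most 16 at each point. With $e_t=\mathrm E\,\widehat L_\alpha(h_t)-\widehat L_\alpha(h^*)$, smoothness and convexity give
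$$e_t\le(1-\eta_t)e_{t-1}+2\alpha\eta_t+8\eta_t^2/\alpha.$$
Multiplying by $t(t+1)$ and summing yields $e_n\le2\alpha+32/(\alpha(n+1))\le34\alpha$.

The function $\bar h=\sum_t\lambda_tv_t$ lies in $B_\mu$. The noise terms are martingale differences, so $\mathrm E(\hat h(x)-\bar h(x))^2\le\sum_t\lambda_t^2\le2\alpha^2$ at every $x$. Replacing $\hat h$ by $\bar h$ thus changes the expectations of $\widehat L$ and $L$ by $O(\alpha)$. Applying (3) to $\bar h$ proves both bounds. ∎

## 6 Bounds for $H'_p$

**Theorem 7.** *(a) Let $p\ge p_0$ and take the coordinate kernels. For every $\epsilon$-private algorithm that outputs $\mu\in\Delta'_p$, there is a distribution with $L(H'_p)=0$ and*
$$\mathrm E\,L(\mu)\ge c\min\Big\{1,\frac{p^{5/4}}{\rho\epsilon m}\Big\}.$$

*(b) For any base kernels, there are $\epsilon$-private algorithms that output, respectively, $\mu\in\Delta'_p$ and a function $\hat h$ such that, for every distribution,*
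$$\mathrm E\,L(\mu)-L(H'_p)\le\frac{4p^{1/4}}{\rho\sqrt m}+\frac{4p^{5/4}}{\rho\epsilon m},$$
$$\mathrm E\,L(\hat h)-L(H'_p)\le\frac{Cp^{1/4}}\rho\sqrt{\frac{\log p}m}\Big(\frac1{\sqrt\epsilon}+\log\log m\Big).$$

**Proof.** (a) With $A,A'$ as before, set
$$k=\lfloor p/A'\rfloor,\qquad s=k^{1/4},\qquad\tau=\min\Big\{\frac\rho{2s},\frac k{8AN}\Big\},\qquad\eta=\frac{\tau s}{4\rho}\le\frac18.$$
Let $D_0$ be concentrated on $x_0=(\rho/s)\mathbf 1$. For $|I|=k$, let $D_I$ move mass $\tau$ to $x_0-\mathbf 1_{I^c}$. All labels are $+1$. (Multiplying each example $(x,y)$ by a random sign would balance the labels without affecting the argument.) The vector $k^{-3/4}\mathbf 1_I$ lies in $B_\mu$ for $\mu=\mathbf 1_I/\sqrt k$, and has zero loss under $D_I$.

Suppose that $w\in B_\mu$ has loss at most $\eta$ under $D_I$, and put $z=w([p])/s$. The losses at the two points give
$$z\ge\frac34,\qquad w(I^c)\le\frac s4+\rho(z-1).$$
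Hence $w(I)\ge(s-\rho)z+\rho-s/4\ge s/2$, and (2) gives $\mu(I)\ge\sqrt k/4$.

The set $T=\{j:\mu_j\ge1/(8\sqrt k)\}$ always has at most $64k$ elements. Under our supposition,
$$\sqrt k/8\le\mu(I\cap T)\le\sqrt{|I\cap T|},$$
so $|I\cap T|\ge k/64$. By Lemma 9, for some $I$ we have $L(\mu)>\eta$ with probability at least $3/4$. This proves (a).

(b) The score $\widehat L(\mu)$ is convex on $\Delta'_p$ and has sensitivity $2p^{1/4}/(\rho m)$. The first bound follows from (3) and (4). For the second, use $H'_p\subseteq p^{1/4}H_p$, apply Theorem 3 with margin $\rho/p^{1/4}$, and multiply the output by $p^{1/4}$. ∎

For fixed $\rho$ and $\epsilon$, reaching a small constant excess loss thus takes $\Theta(p^{5/4})$ examples if the kernel is released. If only a hypothesis is released, $\widetilde O(\sqrt p)$ examples suffice, which matches the non-private bound (3) up to logarithmic factors.

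## 7 Conclusion

Under pure privacy, the known hinge-loss guarantees for learning kernels can nearly be attained by a released hypothesis, but in general not by a released kernel. For convex combinations of many kernels, the exponent drops from $1/2$ to $1/3$. For $L_2$ combinations, the sample size needed grows from $p^{1/2}$ to $p^{5/4}$. We do not know whether the factor $\log\log m$ in Theorem 3 is necessary, or whether its rate can be reached in polynomial time.

## A Lemmas 8, 9 and 10

The first lemma is a version of an inequality of Karwa and Vadhan (2018).

**Lemma 8.** *Let $\phi\in[0,1]$ be a function of the output of an $(\epsilon,\delta)$-private algorithm. If $D$ and $D'$ are within $\tau$ in total variation, then*
$$\mathrm E_{S\sim D'^m}\,\phi\le e^{2\tau N}\big(\mathrm E_{S\sim D^m}\,\phi+m\tau\delta\big).$$

**Proof.** Change the distribution of one example at a time. Let $\bar\phi(z)$ be the expectation of $\phi$ when that example equals $z$. Privacy gives $\sup\bar\phi\le e^\epsilon\inf\bar\phi+\delta$. Since $e^\epsilon-1\le2\epsilon$,
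$$\mathrm E_{D'}\bar\phi-\mathrm E_D\bar\phi\le\tau(\sup\bar\phi-\inf\bar\phi)\le2\epsilon\tau\,\mathrm E_D\bar\phi+\tau\delta.$$
Applying this $m$ times gives the result. ∎

The second is a packing argument of the kind used by Hardt and Talwar (2010).

**Lemma 9.** *Let $A=36^2$, $A'=e^3A^4$ and $1\le k\le p/A'$. For each $I\subseteq[p]$ of size $k$, let $D_I$ be within $\tau\le g(k)/(8A)$ of a fixed $D_0$ in total variation. If an $\epsilon$-private algorithm outputs a set $T\subseteq[p]$ with $|T|\le Ak$, then for some $I$,*
$$\Pr_{S\sim D_I^m}\big[|I\cap T|\ge k/A\big]\le\frac14.$$

**Proof.** Let $t=\lceil k/A\rceil$ and $q=\sqrt{k/(ep)}\le1/16$. For a fixed $T$ and a uniformly random $I$,
$$\Pr[|I\cap T|\ge t]\le\binom kt\Big(\frac{Ak}p\Big)^t\le\Big(\frac{eA^2k}p\Big)^t\le q^t.$$
So for some $I$, the event has probability at most $q^t$ when the sample is drawn from $D_0$. By Lemma 8, passing to $D_I$ multiplies this probability by at most $e^{2\tau N}\le q^{-t/2}$. The result is at most $q^{1/2}\le1/4$. ∎

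The third is a special case of a known property of random polytopes (Giannopoulos and Hartzoulaki, 2002). We include a short proof.

**Lemma 10.** *Let $p\ge p_0$, $b=\lfloor(\log p)/10\rfloor$ and $d=nb\le3\sqrt p$, with $n$ a positive integer. There are $p-1$ vectors in $\{\pm1\}^d$ whose convex hull contains $\frac1{4\sqrt n}[-1,1]^d$.*

**Proof.** Fix $z\in\mathbb R^d$ with $\|z\|_1=1$, and split its coordinates into $b$ blocks of size $n$. Let $\xi$ be uniform in $\{\pm1\}^d$. For each block $E$, the Paley–Zygmund inequality and symmetry show that
$$z_E\cdot\xi_E\ge\frac{\|z_E\|_2}2\ge\frac{\|z_E\|_1}{2\sqrt n}$$
with probability at least $3/32$. Hence $z\cdot\xi\ge1/(2\sqrt n)$ with probability at least $11^{-b}\ge p^{-1/4}$. The probability that this fails for all of $p-1$ independent vectors $\xi^j$ is at most $\exp(-(p-1)p^{-1/4})$.

The $L_1$ sphere has a $1/(4\sqrt n)$-net in the $L_1$ norm of size at most $(1+8\sqrt n)^d=\exp(O(\sqrt p\log p))$. By a union bound, for large $p$ some choice of the vectors succeeds at every point of the net. For this choice, $\max_jz\cdot\xi^j\ge\|z\|_1/(4\sqrt n)$ for all $z$. This inequality between support functions is the claimed inclusion. ∎
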